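# Limits of Bias Reduction Using Nonnegative Sharpened Periodograms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sharpening a periodogram before kernel smoothing reduces the bias from order $h^2$ to order $h^4$, where $h$ is the bandwidth. The sharpened values are often negative, however, and then are not the periodogram of any series. This correspondence determines how much of the reduction survives when they must be nonnegative. For every symmetric, compactly supported probability kernel of bounded variation, there is a moving-average spectrum for which every nonnegative sharpening, linear or not, leaves a root-mean-square bias of order at least $h^3$. If the kernel is also continuous and positive inside its supporting interval, and $nh^7$ is bounded away from zero for series of length $2n$, the best worst-case order is either $h^3$ or $h^{5/2}$. A complete monotonicity condition decides which. The Epanechnikov and biweight kernels attain $h^3$, whereas the smoother triweight and tricube kernels do not.**

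***Index Terms*—Bias reduction, complete monotonicity, data sharpening, lower bounds, nonnegativity, periodogram smoothing.**

## I. Introduction

In this correspondence, we ask how far the bias of a smoothed periodogram can be reduced by altering the time series that is given to it. Altering the data while keeping the estimator is known as *data sharpening* [3], [5]. Yao and Lee [16] brought this idea to spectral density estimation and reduced the bias to order $h^4$ without changing the order of the variance. Their sharpened periodogram takes negative values, so it cannot be obtained by preprocessing the series. We show that negative values are necessary for their result.

Earlier work points in both directions. In density estimation, moving the observations can give arbitrarily high orders of bias [5], and nonnegative kernel mixtures approximate smooth densities to arbitrarily high order [7]. These constructions rely on regularity of the logarithm of the density. On the other hand, positive linear methods obey a second-order barrier [6]; see [15] for a recent quantitative version. The closest result to ours is that of de Boor and Daniel [2], who showed that splines with nonnegative B-spline coefficients may have uniform error of order $h^2$. Their knots are fixed and spaced in proportion to the width of the B-splines. In periodogram smoothing the available translates of the kernel become dense on that scale, and we allow their coefficients to be chosen nonlinearly. To our knowledge the resulting approximation order has not been determined.

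We obtain three results for symmetric, compactly supported probability kernels of bounded variation. First, no nonnegative sharpening has bias $o(h^3)$ for all smooth spectra. Second, kernels that are continuous and positive inside their supporting interval fall into exactly two classes. Up to a mean-squared term of order $1/(nh)$, their best worst-case orders are $h^3$ and $h^{5/2}$. Third, under the exponential model for the periodogram, we attain these orders from the data and bound from below the risk of all local sharpening rules. The bias lower bounds concern spectra that vanish, or are $o(h^2)$, at some frequency.

Section II fixes the notation. Sections III and IV define nonnegative sharpening and give two rules for it. The theorems are stated in Section V and applied to standard kernels in Section VI. Section VII concludes, and the Appendix contains the proofs.

## II. Background

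Consider $N=2n$ observations of a real stationary series with spectrum $f$, an even, nonnegative, $2\pi$-periodic function. Let $\omega_j=\pi j/n$ and $f_j=f(\omega_j)$, and let $I_j$ be the periodogram at $\omega_j$. Sequences indexed by frequency have period $N$, functions are identified with their samples, and $\|u\|^2=N^{-1}\sum_{j=0}^{N-1}|u_j|^2$. When risks are computed we follow [16] in using the model

$$I_j=I_{-j}=f_j\epsilon_j,\qquad j=0,\dots,n, \tag{1}$$

with independent standard exponential $\epsilon_j$. Theorems 1 and 2 do not use this model.

For a kernel $K$ and bandwidth $h$, put $\Delta=\pi/(nh)$ and $Z=\sum_l K(l\Delta)$. The kernel smoother is

$$(Su)_j=\sum_m W_m u_{j-m},\qquad W_m=K(m\Delta)/Z. \tag{2}$$

It is a contraction in $\|\cdot\|$. The sharpened periodogram of [16] is $(1+\alpha)I-\alpha SI$. The bias has fourth order when $\alpha=1$, which is Tukey's twicing [11] and gives

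$$\tilde I=(2-S)I,\qquad \tilde f=S\tilde I. \tag{3}$$

For spectra with four bounded derivatives, $\tilde f$ has bias $O(h^4)$ and variance $O\{1/(nh)\}$. Its risk is therefore $O(n^{-8/9})$ when $h\asymp n^{-1/9}$.

## III. Nonnegative Sharpened Periodograms

Where $f$ is positive and continuous, model (1) gives $P(\tilde I_j<0)\to1-e^{-1/2}\approx0.39$. Negative values are thus a regular feature of (3).

We call any even, nonnegative sequence $J$ computed from the data a *nonnegative sharpened periodogram*, and we estimate $f$ by $SJ$. Every such $J$ is the periodogram of a real series, obtained by applying the inverse discrete Fourier transform to a multiple of $\sqrt{J_j}$. The estimators $SJ$ are therefore exactly those obtained by preprocessing the series in any manner and then running the ordinary smoothed periodogram.

Their accuracy is limited by

$$d_n(f)=\min_{J\ge0}\|SJ-f\|. \tag{4}$$

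The minimizer may be taken even, by symmetrization. For every rule and every distribution of the data,

$$\|SJ-f\|\ge d_n(f),\qquad \|E(SJ)-f\|\ge d_n(f), \tag{5}$$

the second bound holding whenever the expectation exists, because $E(SJ)=S(EJ)$ and $EJ\ge0$.

A rule could evade these bounds by doing the smoothing itself and passing the result to a smoother with a tiny $h$. To exclude this when comparing rates in $n$, we call a rule *local* if, for some fixed $L$, each $J_j$ depends only on those $I_l$ with $|\omega_l-\omega_j|\le Lh$. This covers any fixed number of passes of $S$ combined with pointwise operations.

## IV. Implementation Issues

We use two rules, both computed from (3).

1) The *clipped* rule is $J^{c}=\{(2-S)\tilde f\}_+$, where $x_+=\max(x,0)$. It is local, with $L=3$.

2) The *projected* rule $J^{p}$ is an even minimizer of $\|SJ-\tilde f\|$ over $J\ge0$. This is a nonnegative least-squares problem, and its fitted values are unique. Projection of a pilot estimate onto a class of mixtures has been used for densities in [1].

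By the triangle inequality,

$$\|SJ^{p}-f\|\le d_n(f)+2\|\tilde f-f\|. \tag{6}$$

This holds for every realization, and hence also when $h$ is selected from the data.

## V. Theoretical Properties

We use the following assumptions:

A1) $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$;

A2) $K$ is continuous and positive on $(-1,1)$;

A3) $h\to0$ and $nh\to\infty$ as $n\to\infty$.

Let $\mathcal F_k(R)$ be the class of $C^k$ spectra for which $f,f',\dots,f^{(k)}$ are bounded by $R$. A *notch* is a point $a$ with $f(a)=0<f''(a)$, and a *stopband* is an open interval on which $f=0$. Throughout, $\varepsilon_n$ is any sequence of constants with $0\le\varepsilon_n=o(h^2)$. It represents a white-noise floor and may be zero.

*Theorem 1:* Assume A1) and A3). Let $f$ be either a $C^4$ spectrum with a notch and a stopband, or the moving-average spectrum

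$$f(\omega)=(1-\cos\omega)\left\{\frac{\sin(q\omega/2)}{\sin(\omega/2)}\right\}^4 \tag{7}$$

with a fixed integer $q\ge q_0(K)$. Then

$$\liminf_{n\to\infty}h^{-3}d_n(f+\varepsilon_n)>0.$$

By (5), fourth-order bias is impossible for these spectra even if the sharpening rule knows $f$. The order of the noise floor cannot be increased: if $f\in\mathcal F_4(R)$ and $\min f\ge Rh^2/2$, then $(2-S)f\ge0$ and $d_n(f)=O(h^4)$.

Whether order three is attained depends on $M(s)=\int K(x)e^{sx}dx$ through the condition

$$\frac{1}{s^3M(s)}\ \text{ is completely monotone on }(0,\infty). \tag{C}$$

By Bernstein's theorem [14, Ch. IV], a function is completely monotone if and only if it is the Laplace transform of a nonnegative measure on $[0,\infty)$.

*Theorem 2:* Assume A1) and A3).

a) Uniformly over $\mathcal F_3(R)$, $d_n^2(f)=O(h^5)$.

b) If (C) holds, then $d_n^2(f)=O\{h^6+1/(nh)\}$ uniformly over $\mathcal F_3(R)$.

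c) If A2) holds and (C) fails, then for every $C^2$ spectrum with a notch,
$$\liminf_{n\to\infty}h^{-5/2}d_n(f+\varepsilon_n)>0.$$

Consequently, under A1)–A3) and $\liminf nh^7>0$, we have for every $k\ge3$

$$\sup_{f\in\mathcal F_k(R)}d_n(f)\asymp\begin{cases}h^3&\text{if (C) holds,}\\ h^{5/2}&\text{otherwise.}\end{cases} \tag{8}$$

No intermediate order occurs. The next theorem translates these bounds into risks.

*Theorem 3:* Assume model (1), A1) and A3).

a) Uniformly over $\mathcal F_3(R)$, both rules of Section IV satisfy $E\|SJ-f\|^2=O\{h^5+1/(nh)\}$. If (C) holds, the projected rule satisfies $E\|SJ^p-f\|^2=O\{h^6+1/(nh)\}$.

b) For every local nonnegative rule there is $c>0$ such that, for large $n$,
$$\sup_{f\in\mathcal F_4(R)}E\|SJ-f\|^2\ge cn^{-6/7}.$$
If A2) holds and (C) fails, the right side can be replaced by $cn^{-5/6}$.

Thus no local nonnegative rule matches the rate $n^{-8/9}$ of (3). When A2) holds and (C) fails, $n^{-5/6}$ is the exact minimax rate among local nonnegative rules, and the clipped rule attains it with $h\asymp n^{-1/6}$. When (C) holds, the projected rule attains $n^{-6/7}$ with $h\asymp n^{-1/7}$.

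## VI. Examples

*Proposition 1:* Condition (C) holds for the first six kernels in Table I. It fails for every kernel that satisfies A1), A2) and $K(x)=o\{(1-|x|)^2\}$ as $|x|\uparrow1$.

TABLE I. THE ORDER (8) FOR STANDARD KERNELS

| Kernel on $[-1,1]$, up to a factor | $1/\{s^3M(s)\}$, up to a factor | Order |
|---|---|---|
| Rectangular (Daniell) | $1/(s^2\sinh s)$ | $h^3$ |
| Triangular | $1/\{s\sinh^2(s/2)\}$ | $h^3$ |
| Quadratic B-spline | $1/\sinh^3(s/3)$ | $h^3$ |
| Raised cosine, $1+\cos\pi x$ | $(1+\pi^2/s^2)/\sinh s$ | $h^3$ |
| Epanechnikov, $1-x^2$ | $1/(s\cosh s-\sinh s)$ | $h^3$ |
| Biweight, $(1-x^2)^2$ | $s^2/\{(s^2+3)\sinh s-3s\cosh s\}$ | $h^3$ |
| Triweight, tricube, B-splines of degree $\ge3$ | not completely monotone | $h^{5/2}$ |

The Epanechnikov kernel, which was used in [16], therefore has the best possible order. The reason is that a notch looks locally like $x^2$. Its polynomial deconvolution is $x^2-\sigma^2$, where $\sigma^2=\int x^2K$, and this is negative near the origin. Under (C), the negative part can be removed by adding an oscillation that $K$ annihilates. For the kernels in the last row this is impossible.

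## VII. Concluding Remarks

Under the conditions of (8), preprocessing the series gains either one order or half an order in the worst-case bias, compared with the two orders gained by signed sharpening. The cost arises from nonnegativity of the sharpened data. Nonnegativity of the final estimate is free, since one can take its positive part [8].

Two questions are left open. When (C) holds, we have only placed the minimax rate of local rules between $n^{-6/7}$ and $n^{-5/6}$, since the projected rule uses all frequencies. Also, our proofs use compact support and do not cover band-limited spectral windows.

## Appendix: Proofs

Constants $C$ may change from line to line. They do not depend on $n$ or $J$, and $n$ is taken large. Put $\sigma_n^2=\sum_mW_m(m\Delta)^2$. Under A1) and A3), $\Delta Z\to1$ and $\sigma_n^2\to\sigma^2$.

### Proof of Theorem 1

*Step 1: A smoothing polynomial.* For a positive integer $B$, let $\ell=\lceil B/(3h)\rceil$. Let $\eta(x)=\sum_t\eta_te^{itx}$ be the Jackson kernel proportional to $\{\sin(\ell x/2)/\sin(x/2)\}^6$, with $\eta_0=1$. It is even and nonnegative, its degree is less than $B/h$, and $|\eta_t|\le1$.

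On $[-\pi,\pi]$ we have $\eta(x)\le C\ell\min\{1,(\ell|x|)^{-6}\}$ with $C$ absolute. The second and third absolute moments of the density $\eta/(2\pi)$ are therefore at most $C(h/B)^2$ and $C(h/B)^3$. Write the second moment as $\tau h^2$, and fix $B$ so that $\tau\le\sigma^4/2$. Set $p=6B$ and $q_0=p+1$.

*Step 2: A logarithmic derivative.* Let $\kappa(z)=\sum_mW_me^{-izm\Delta}$. This function is entire, with $\kappa(0)=1$ and $|\kappa(z)|\le e^{|z|}$. By Jensen's formula it has at most $p$ zeros $z_l$ in $|z|\le2B$, counted with multiplicity.

We use the following result [9, Sec. 3.9, Lemma $\alpha$]. If $F$ is analytic and $|F(z)/F(0)|<e^{H}$ on $|z|\le r$, with $H>1$, then on $|z|\le r/4$ the function $F'/F$ differs from $\sum(z-z_l)^{-1}$ by at most $CH/r$. Here the sum is over the zeros in $|z|\le r/2$. With $r=4B$ this gives

$$\left|\frac{\kappa'(z)}{\kappa(z)}\right|\le C+\sum_l\frac1{|z-z_l|},\qquad |z|\le B.$$

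Let $t_l$ be an integer nearest to $\operatorname{Re}z_l/h$, and let $\mathcal E=\{t_l\}$. For an integer $t\ne t_l$ we have $|ht-z_l|\ge h|t-t_l|/2$. Hence

$$\sum_{|t|\le B/h,\ t\notin\mathcal E}\left|\frac{\kappa'(ht)}{\kappa(ht)}\right|^2\le Ch^{-2}. \tag{9}$$

By symmetry of the weights, $\operatorname{Re}\kappa(z)>0$ when $|\operatorname{Re}z|<\pi/2$. Thus $\mathcal E$ contains no $t$ with $|t|\le1/h$. For real $|z|\le1$ we also have $\kappa(z)\ge\cos1$ and

$$\kappa'(z)/\kappa(z)=-\sigma_n^2z+O(|z|^3). \tag{10}$$

*Step 3: A consequence of nonnegativity.* Let $J\ge0$, $u=SJ$, and $v_j=\sum_m(m\Delta)W_mJ_{j-m}$. Then $|v_j|\le u_j$. For any sequence $w$, write $\hat w(t)=N^{-1}\sum_jw_je^{-it\omega_j}$ and

$$\bar w(x)=\frac1N\sum_{j=0}^{N-1}\eta(x-\omega_j)w_j=\sum_t\eta_t\hat w(t)e^{itx}.$$

Since $\eta\ge0$, we have $|\bar v(x)|\le\bar u(x)$ for all real $x$.

Let $c_t$ be the Fourier coefficients of $f$. Since $\sum t^8|c_t|^2<\infty$, the Cauchy–Schwarz inequality gives $\sum|t|^3|c_t|<\infty$ and $\sum_{|t|>1/h}|c_t|=O(h^{7/2})$. Define

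$$f^*(x)=\varepsilon_n+\sum_{|t|\le1/h}c_te^{itx},\qquad \delta=\|u-f^*\|,\qquad \rho=h^3+\varepsilon_n+\delta/h.$$

Because $B/h<n$, no aliasing occurs among the frequencies $|t|\le B/h$. By Parseval's identity, $u-f^*$ contributes at most $Ch^{-1/2}\delta$ to $\bar u$. A Taylor expansion then gives, uniformly in $x$,

$$\bar u(x)=f(x)+\tfrac12\tau h^2f''(x)+O(\rho).$$

Next, $\hat u(t)=\kappa(ht)\hat J(t)$ and $\hat v(t)=i\kappa'(ht)\hat J(t)$. Therefore

$$\bar v(x)=T(x)+\sum_{|t|\le B/h,\ t\notin\mathcal E}i\eta_t\frac{\kappa'(ht)}{\kappa(ht)}\hat u(t)e^{itx},\qquad T(x)=\sum_{t\in\mathcal E}\eta_t\hat v(t)e^{itx}.$$

By (9), $u-f^*$ contributes $O(\delta/h)$ to the sum over $t\notin\mathcal E$. By (10) and $|\eta_t-1|\le\tau h^2t^2/2$, the contribution of $f^*$ is $-\sigma_n^2hf'(x)+O(h^3)$. We conclude that

$$|T(x)-\sigma_n^2hf'(x)|\le f(x)+\tfrac12\tau h^2f''(x)+C\rho. \tag{11}$$

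*Step 4: Removing $T$.* There are a notch $a$, a number $\beta>0$ and an integer $k_0\ge1$, all independent of $n$, such that $f=f'=f''=0$ at $a+k\beta$ for $k_0\le k<k_0+p$. With a stopband, any sufficiently small $\beta$ will do. For (7), take $a=0$, $\beta=2\pi/q$ and $k_0=1$.

Put $x_k=a+k\beta+\sigma_n^2h$. By (11), $|T(x_k)|\le C\rho$ for $k_0\le k<k_0+p$. We now use an elementary form of Turán's power-sum method [12]. If $\mathsf D$ denotes the forward shift in $k$, then $\prod_{t\in\mathcal E}(1-e^{-it\beta}\mathsf D)$ annihilates the sequence $T(x_k)$. Each $T(x_k)$ is thus a combination of the next $p$ terms, with coefficients of total modulus at most $2^p$. It follows that $|T(x_0)|\le2^{pk_0}C\rho$.

With $\lambda=f''(a)$, inequality (11) at $x_0$ now reads

$$\lambda\sigma_n^4h^2\le\tfrac12\lambda(\sigma_n^4+\tau)h^2+C\rho.$$

Since $\tau\le\sigma^4/2$ and $\rho=\delta/h+o(h^2)$, this forces $\delta\ge ch^3$, with $c>0$ independent of $J$. Finally, $\|u-f-\varepsilon_n\|\ge\delta-O(h^{7/2})$. ∎

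### Two lemmas

*Lemma 1:* Let $g\ge0$ be a $C^3$ function on $\mathbb R$ with $|g'''|\le1$. Let $\mathcal A$ be the set of $a$ with $g'(a)=0$ and $\lambda_a:=g''(a)\ge1$. Then the intervals $U_a=(a-\lambda_a,a+\lambda_a)$, $a\in\mathcal A$, are disjoint. If $g(x)-\frac12\vartheta g''(x)<-2$ for some $\vartheta\in[0,1]$, then $|x-a|<2<\lambda_a$ for some $a\in\mathcal A$.

*Proof:* We have $g''>0$ on $U_a$. If two such intervals met, $g'$ would be strictly increasing on their union and could not vanish twice.

For the second claim, $\gamma=g''(x)>4$ and $g(x)<\gamma/2$. By reflection assume $g'(x)\le0$. From $0\le g(x+1)\le g(x)+g'(x)+\gamma/2+1/6$ we obtain $g'(x)\ge-\gamma-1/6$. Hence $g'(x+2)\ge g'(x)+2\gamma-2>0$. So $g'$ vanishes at some $a\in[x,x+2)$, and $g''(a)>\gamma-2>2$. ∎

*Lemma 2:* Assume A1) and (C), and put $K_k(x)=x^kK(x)$. There is a measure $\mu\ge0$ on $\mathbb R$ such that $P=\mu-(x^2-\sigma^2)dx$ satisfies, almost everywhere,

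$$K*P=0,\quad |K_1*P|\le C,\quad |K_2*P|\le C(1+|x|),\quad K*|P|\le C(1+x^2). \tag{12}$$

*Proof:* Let $\mu_+\ge0$ have Laplace transform $2/\{s^3M(s)\}$. Then $K*\mu_+$ has transform $2/s^3$, so $K*\mu_+=x_+^2$ almost everywhere.

The transform of $\mu_+$ is analytic for $\operatorname{Re}s>0$, so $M$ has no zeros there. Since $M$ is even, its zeros are $\pm i\xi_l$ with $0<\xi_1\le\xi_2\le\cdots$. As $|M(s)|\le e^{|s|}$, Jensen's formula gives $\xi_l\ge cl$, and Hadamard's factorization gives

$$M(s)=\prod_l\left(1+\frac{s^2}{\xi_l^2}\right),\qquad \Lambda:=\frac{M'}{M}=\sum_l\frac{2s}{s^2+\xi_l^2},\qquad \sum_l\frac2{\xi_l^2}=\sigma^2.$$

The functions $F_k=K_k*\mu_+$ satisfy $|F_k|\le x_+^2$. The transforms of $F_1$ and $F_2$ are $-2\Lambda/s^3$ and $2(\Lambda'+\Lambda^2)/s^3$.

For $x\ge0$ let $b_l(x)=2(1-\cos\xi_lx)/\xi_l^2$, so that $\sum b_l$ has transform $\Lambda/s^2$. Then $\Lambda/s^3$ is the transform of

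$$A(x)=\sigma^2x-\sum_l2\xi_l^{-3}\sin\xi_lx=\sigma^2x+O(1).$$

Next, $\Lambda'/s^3=(\Lambda/s^3)'+3\Lambda/s^4$ is the transform of $-xA(x)+3\int_0^xA=\frac12\sigma^2x^2+O(x)$.

Lastly, $\Lambda^2/s^3=s(\Lambda/s^2)^2$ is the transform of $\sum_{k,l}b_k*b_l'$, with convolutions taken on $[0,x]$. The terms are symmetric in $k$ and $l$, so the sum converges absolutely and is bounded by

$$16x\sum_{l\le k}\xi_k^{-2}\xi_l^{-1}\le Cx.$$

Thus $F_1=-2\sigma^2x+O(1)$ and $F_2=\sigma^2x^2+O(x)$ for almost all $x>0$.

Let $\mu$ be the sum of $\mu_+$ and its mirror image. The convolutions of $x^2-\sigma^2$ with $K$, $K_1$ and $K_2$ are $x^2$, $-2\sigma^2x$ and $\sigma^2x^2+\text{const}$. This proves the first three claims. The last follows from $|P|\le\mu+(x^2+1)dx$. ∎

### Proof of Theorem 2

For parts a) and b), let $g(x)=f(hx)/(Rh^3)$. This function has period $2\pi/h=N\Delta$ and satisfies the hypotheses of Lemma 1.

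*Part a).* Let $S$ act on functions by $Sf=\sum_mW_mf(\cdot-\omega_m)$. By symmetry, $(1-S)f$ has derivative $(1-S)f'=O(h^2)$. Therefore

$$S(2-S)f-f=-(1-S)^2f=O(h^3). \tag{13}$$

Also,

$$\{(2-S)f\}_j=Rh^3\{g(j\Delta)-\tfrac12\sigma_n^2g''(j\Delta)+O(1)\}.$$

By Lemma 1, the negative part of this sequence is $O(h^3)$ unless $|j\Delta-a|<2$ for some $a\in\mathcal A$, in which case it is $O(h^3\lambda_a)$. Each $a$ accounts for a fraction $O(h)$ of the indices. Disjointness of the $U_a$ gives $\sum\lambda_a\le\pi/h$ over one period. The squared norm of the negative part is thus at most $Ch^6(1+h\sum\lambda_a^2)\le Ch^5$. With (13), this yields

$$\|SJ^*-f\|^2\le Ch^5,\qquad J^*=\{(2-S)f\}_+. \tag{14}$$

*Part b), Step 1: Tapering $P$.* For $\lambda\ge1$ put $G_\lambda(x)=(\lambda-|x|)_+^3/(2\lambda^2)$. We claim that, uniformly in $\lambda$,

$$|K*(G_\lambda P)|\le C\quad\text{almost everywhere.} \tag{15}$$

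The left side vanishes for $|x|>\lambda+1$. For $|x|\le1$, the identity $K*P=0$ lets us replace $G_\lambda(y)$ by $G_\lambda(y)-G_\lambda(x)$ in the convolution. Since $G_\lambda$ has Lipschitz constant $3/2$, the claim then follows from (12).

For $1<|x|\le\lambda+1$, the function $G_\lambda''$ is bounded by $3/\lambda$ and has Lipschitz constant $3/\lambda^2$ on $[x-1,x+1]$. Taylor's formula gives

$$K*(G_\lambda P)=-G_\lambda'\,(K_1*P)+\tfrac12G_\lambda''\,(K_2*P)+O(\lambda^{-2}K*|P|),$$

and each term is bounded by (12).

*Step 2: A nonnegative measure.* Let $P_a$ be the translate of $P$ by $a$, and define the periodic measure

$$\nu=(g-\tfrac12\sigma^2g''+2)\,dx+\sum_{a\in\mathcal A}G_{\lambda_a}(x-a)P_a.$$

Outside $\bigcup U_a$ it is nonnegative by Lemma 1. On $U_a$, write $r=|x-a|$ and $\lambda=\lambda_a$. Then

$$g-\tfrac12\sigma^2g''\ge\frac\lambda2(r^2-\sigma^2)-\frac{r^3}6-\frac r2,\qquad \frac r2\le\frac\lambda2-G_\lambda(r)\le\frac{3r}2.$$

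After discarding the nonnegative contribution of $\mu$, the remaining density of $\nu$ on $U_a$ is at least

$$2+\left\{\frac\lambda2-G_\lambda(r)\right\}(r^2-\sigma^2)-\frac{r^3}6-\frac r2\ \ge\ 2+\frac{r^3}3-2r\ \ge\ 2-\frac{4\sqrt2}3>0.$$

Hence $\nu\ge0$.

By Taylor's formula, $K*(g-\frac12\sigma^2g'')=g+O(1)$. The intervals $U_a$ are disjoint and have length at least two, so at most three lie within distance one of any point. By (15), $K*\nu=g+O(1)$. The measure $\nu^*=Rh^3\nu$ therefore satisfies

$$|K*\nu^*(x)-f(hx)|\le Ch^3\quad\text{almost everywhere.} \tag{16}$$

Integrating (16) shows that $\nu^*$ gives mass at most $C$ to each unit interval.

*Step 3: Discretization.* Put $V_m=[m\Delta,(m+1)\Delta)$ and $J_m=Z\nu^*(V_m)$. Let $o_k$ be the oscillation of $K$ on $[(k-1)\Delta,(k+1)\Delta]$. Bounded variation gives $\sum o_k\le C$. For $x\in V_j$,

$$|(SJ)_j-K*\nu^*(x)|\le r_j:=\sum_mo_{j-m}\nu^*(V_m).$$

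We have $\max r_j\le C$ and $N^{-1}\sum_{j=0}^{N-1}r_j\le C/(Nh)$, so $\|r\|^2\le C/(nh)$. Also $|f(hx)-f_j|\le C/n$ on $V_j$. Together with (16), this proves part b).

*Part c).* Let $a$ be a notch and $\lambda=f''(a)$. Suppose that along a subsequence there are $J\ge0$ with $\|SJ-f-\varepsilon_n\|=o(h^{5/2})$. We shall deduce (C).

Put $y_j=(\omega_j-a)/h$, and let $\mu_n$ place mass $2J_j/(\lambda h^2Z)$ at $y_j$ for each $j\in\mathbb Z$. For a continuous, compactly supported $\varphi$, set $\varphi_n(y)=\Delta\sum_kK(k\Delta)\varphi(y+k\Delta)$. These functions have a common compact support and converge uniformly to $K*\varphi$. Moreover,

$$\int\varphi_n\,d\mu_n=\Delta\sum_j\varphi(y_j)\frac{2(SJ)_j}{\lambda h^2}\longrightarrow\int\varphi(x)x^2dx. \tag{17}$$

Indeed, by the Cauchy–Schwarz inequality, replacing $SJ$ by $f+\varepsilon_n$ changes the sum by at most $Ch^{-5/2}\|SJ-f-\varepsilon_n\|=o(1)$. In addition, $2(f_j+\varepsilon_n)/(\lambda h^2)=y_j^2+o(1)$ uniformly for bounded $y_j$.

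Taking $\varphi\ge0$ equal to one on a long interval shows that the $\mu_n$ are bounded on compact sets. A subsequence converges vaguely to some $\mu\ge0$, and (17) gives $K*\mu=x^2$ almost everywhere.

For $r<1$, A2) gives $K*\mu(x)\ge c_r\mu([-r,r])$ for all small $x$, with $c_r>0$. Letting $x\to0$ shows that $\mu((-1,1))=0$. The restriction $\mu_+$ of $\mu$ to $[1,\infty)$ thus satisfies $K*\mu_+=x_+^2$ almost everywhere. By Tonelli's theorem its Laplace transform is $2/\{s^3M(s)\}$, which proves (C). ∎

### Proof of Theorem 3

*Part a).* Each $\epsilon_j$ occurs at most twice in a smoothing window, so $E\|S(I-f)\|^2\le2R^2\sum W_m^2\le C/(nh)$. Since $2-S$ has norm at most three, (13) gives

$$E\|\tilde f-f\|^2\le C\{h^6+1/(nh)\}.$$

The claims for $J^p$ follow from (6) and Theorem 2. For $J^c$, use (14) and $\|SJ^c-SJ^*\|\le3\|\tilde f-f\|$.

*Part b).* Compare the constant spectra $R/2$ and $(1+\theta)R/2$, where $\theta=(nh)^{-1/2}$. For a local rule, $(SJ)_j$ depends on at most $Cnh$ independent exponential variables. Each contributes at most $\theta^2/2$ to the Kullback–Leibler divergence between their two joint laws $P_0$ and $P_1$.

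The inequality $\int\min(dP_0,dP_1)\ge\frac12\exp\{-\mathrm{KL}(P_1,P_0)\}$ of [10, Lemma 2.6] shows that these laws have overlap bounded away from zero. The two mean-squared errors at $j$ therefore sum to at least $c\theta^2$. Averaging over $j$, the maximal risk is at least $c/(nh)$.

By (5) and Theorem 1, applied to a small multiple of (7), the maximal risk is also at least $ch^6$. Under the additional hypotheses, Theorem 2c) improves this to $ch^5$. Finally, $\max\{h^6,1/(nh)\}\ge n^{-6/7}$ and $\max\{h^5,1/(nh)\}\ge n^{-5/6}$. ∎

### Proof of Proposition 1

The formulas in Table I follow by integration. The functions $1/s$ and $1/\sinh s=2\sum_{j\ge0}e^{-(2j+1)s}$ are completely monotone, and this property is preserved by sums, products and rescaling. This settles the first four kernels.

For the Epanechnikov ($r=1$) and biweight ($r=2$) kernels, put

$$D_0=\sinh s,\qquad D_1=s\cosh s-\sinh s,\qquad D_2=s^2D_0-3D_1,\qquad Q_r=D_{r-1}/D_r.$$

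Then $M=3D_1/s^3$ and $M=15D_2/s^5$, respectively, and

$$\frac1{D_1}=\frac{Q_1}{\sinh s},\qquad \frac{s^2}{D_2}=\frac{1+3Q_2}{\sinh s}.$$

It suffices to show that $Q_r$ is the Laplace transform of a nonnegative function.

Up to a constant and a power of $\xi$, $D_r(i\xi)$ is the Bessel function of the first kind of order $r+1/2$. Such functions have only real zeros when the order exceeds $-1$ [13, Sec. 15.25]. Hence $M(s)=\prod(1+s^2/\xi_l^2)$ with $0<\xi_1\le\xi_2\le\cdots$. Since $D_r'=sD_{r-1}$,

$$Q_r=\frac{2r+1}{s^2}+\sum_{l\ge1}\frac2{s^2+\xi_l^2}. \tag{18}$$

Let $\theta_l=(l+r/2)\pi$. The real function $iD_r(i\xi)$ has opposite signs at $l\pi$ and $\theta_l$, so $\xi_l\le\theta_l$. The product $\prod(1+s^2/\theta_l^2)$ equals $\cosh s/(1+4s^2/\pi^2)$ for $r=1$, and $\sinh s/\{s(1+s^2/\pi^2)\}$ for $r=2$. Dividing $M$ by this product and letting $s\to\infty$ gives, by monotone convergence,

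$$\prod_l\theta_l^2/\xi_l^2=12/\pi^2\ \ (r=1),\qquad \prod_l\theta_l^2/\xi_l^2=15/\pi^2\ \ (r=2).$$

With $\theta_l$ in place of $\xi_l$, the sum in (18) would be

$$\frac{\tanh s}s-\frac2{s^2+\pi^2/4}\ \ (r=1),\qquad \frac{\coth s}s-\frac1{s^2}-\frac2{s^2+\pi^2}\ \ (r=2).$$

The inverse transform of $\tanh s/s$ is a square wave with values $\pm1$ that equals one on $(0,2)$, so it is at least $-x/2$. That of $\coth s/s$ is nonnegative. That of $2/(s^2+\xi^2)$ is $2\sin(\xi x)/\xi\le2x$. The two displayed expressions thus have inverse transforms at least $-5x/2$ and $-3x$.

Since $|\partial_\xi\{2\sin(\xi x)/\xi\}|\le4x/\xi$, restoring the $\xi_l$ changes the inverse transform by at most $4x\sum\log(\theta_l/\xi_l)$. This is less than $0.4x$ for $r=1$ and less than $0.9x$ for $r=2$. The inverse transforms of $Q_1$ and $Q_2$ are therefore at least $(3-2.5-0.4)x$ and $(5-3-0.9)x$, and (C) holds.

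For the last claim, suppose that (C) holds, so that $K*\mu_+=x_+^2$ almost everywhere. By A2), $\mu_+$ is carried by $[1,\infty)$. For almost all small $x>0$ we would then have

$$x^2\le\mu_+([1,2])\sup_{1-x\le|y|<1}K(y)=o(x^2),$$

a contradiction. ∎
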